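# When Is the Dual Learning Problem No Harder Than the Primal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of several learning procedures, including one which removes persistent noise, depends on the dimension of the *dual* learning problem. This dimension may be exponential in the primal one, even for convex symmetric classes. We ask which norms exclude such a gap when the hypotheses form the unit ball of a Banach space $X$ and the sample space is arbitrary. If $X$ has *type* $p>1$, we show that the dual fat-shattering dimension is at most a constant times the primal one, at the same scale, raised to the power $p/(2p-2)$. This determines the optimal exponent for every infinite dimensional space of non-trivial type. For kernel classes the bound is linear, with a universal constant. We then characterize the spaces with a linear bound, up to a constant change of scale: they are exactly those whose dual has *weak cotype 2*. Finally, we show that an arbitrarily slight failure of cotype 2 can bring back the exponential gap.

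## 1 Introduction

In the dual of a learning problem an instance is unknown, and one tries to locate it from the values that various hypotheses take on it. Fine, Gilad-Bachrach, Mendelson and Tishby [9] used the dual problem to overcome persistent noise: a corrupted value is restored by querying other instances on which most hypotheses behave alike. The running time of their scheme depends on the dual dimension. They remarked that in realistic cases this dimension tends to be polynomial in the primal one. For bounded classes in a Banach space of non-trivial type, they bounded each of the two fat-shattering dimensions by a power of $1/\varepsilon$.

These bounds do not compare the two dimensions. They describe the largest possible sample space, the whole dual ball, while on a given sample space the primal dimension may be far smaller. Must the dual dimension then be small as well?

For general classes the answer is negative. Assouad's bound $d^*<2^{d+1}$ for the VC dimension [2] is tight, and Kleer and Simon [12] established tight exponential bounds for the fat-shattering dimension. Chase et al. [6] obtained a linear bound for extremal Boolean classes. For unit balls, Gurvits [10] and Mendelson and Schechtman [15] related shattering to type, and [15] computed the dimension for pairs of $\ell_p$ balls. Under non-trivial type there is also a duality theorem for covering numbers [1]. It concerns the supremum norm on the sample space, in which covering numbers are not controlled by the fat-shattering dimension alone. We know of no earlier subexponential comparison of the two dimensions which holds on all sample spaces, even in Hilbert space.

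Throughout, $X$ is a real Banach space and $\mathcal H=B(X)$ is its unit ball. A *sample space* is any non-empty bounded set $\Omega\subset X^*$, and we write $f(\omega)$ for the pairing. This covers point evaluations in a space with a reproducing kernel, as well as other linear measurements. We denote the primal and dual fat-shattering dimensions by $d_\varepsilon=d_\varepsilon(\Omega)$ and $d^*_\varepsilon=d^*_\varepsilon(\Omega)$ (cf. section 2). The letters $c,C$ stand for positive absolute constants, which may change from line to line.

Let $T(X)$ be the supremum of the types of $X$. Define the *duality exponent* $\kappa(X)$ as the infimum of all $\kappa>0$ for which there is a $K$ such that $d^*_\varepsilon\le K(d_{\varepsilon/K})^\kappa$ for all $\Omega$ and $\varepsilon$.

**Theorem 1.** *Let $X$ have type $p>1$ with constant $\tau$, and put $q=p/(p-1)$. For every sample space and every $\varepsilon>0$,*

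$$d^*_\varepsilon\le\left(C\tau^2\,d_\varepsilon\right)^{q/2}.\tag{1}$$

*Moreover, for every infinite dimensional $X$ with $T(X)>1$,*

$$\kappa(X)=\frac{T(X)}{2\,(T(X)-1)}.$$

Inequality (1) loses nothing in the scale, and has no factor which depends on $\varepsilon$, on $\dim X$ or on the diameter of $\Omega$.

Type is not necessary for such a comparison. The next theorem gives the exact condition for a linear one, and it applies also to spaces of trivial type, such as spaces of continuous functions.

**Theorem 2.** *The following are equivalent.*

(i) *There is a $K$ such that $d^*_\varepsilon\le K\,d_{\varepsilon/K}$ for every sample space and every $\varepsilon>0$.*

(ii) *$X^*$ has weak cotype 2. Equivalently, the volume ratios of its finite dimensional subspaces have a finite supremum $v$.*

*In this case $d^*_\varepsilon\le C\log(2v)\,d_{c\varepsilon/v}$.*

These theorems suggest that cotype $q$ of $X^*$ should always give the exponent $q/2$. This is false, however close to cotype 2 the space may be. Below, $\sigma_i$ are independent random signs.

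**Theorem 3.** *Let $\varphi:\mathbb N\to[1,\infty)$ be non-decreasing and unbounded. There is a reflexive space $X$ such that, for all $k$ and $y_1,\dots,y_k\in X^*$,*

$$\Big(\sum_i\|y_i\|^2\Big)^{1/2}\le3\varphi(k)\Big(\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|^2\Big)^{1/2},\tag{2}$$

*and there are sample spaces $\Omega_n\subset B(X^*)$, $n\ge2$, with*

$$d^*_1(\Omega_n)\ge n,\qquad d_\delta(\Omega_n)\le C_{\varphi,\delta}\log n\quad\text{for every }\delta>0.$$

*In particular, $\kappa(X)$ may be infinite although $X^*$ has cotype $q$ for every $q>2$.*

Section 2 contains definitions, two examples and the published results we use. Section 3 explains how to select instances for the primal problem. Theorem 1 is proved in section 4, and Theorems 2 and 3 in section 5. We return to persistent noise in section 6 and close with some questions in section 7. Concrete classes are listed in appendix A.

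## 2 The Primal and the Dual Dimension

A class $F$ of real functions *$\varepsilon$-shatters* the points $x_1,\dots,x_m$ if there are levels $s_j$ such that, for every $\sigma\in\{-1,1\}^m$, some $f\in F$ satisfies $\sigma_j(f(x_j)-s_j)\ge\varepsilon$ for all $j$. The supremum of such $m$ is $\mathrm{fat}_\varepsilon(F)$. We obtain $d_\varepsilon$ by viewing $\mathcal H$ as a class on $\Omega$, and $d^*_\varepsilon$ by viewing $\Omega$ as a class on $\mathcal H$.

If $\omega_1,\dots,\omega_m$ are $\varepsilon$-shattered by $\mathcal H$, then for all $b\in\mathbb R^m$

$$\Big\|\sum_jb_j\omega_j\Big\|\ge\varepsilon\|b\|_1.\tag{3}$$

To see this, subtract the hypotheses which realize the sign pattern of $b$ and its opposite (cf. [15]). In the same way, if $f_1,\dots,f_n$ are $\varepsilon$-shattered by $\Omega$, then for all $b\in\mathbb R^n$

$$\sup_{\omega\in\Omega}\Big|\sum_ib_if_i(\omega)\Big|\ge\varepsilon\|b\|_1.\tag{4}$$

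Two examples show the role of the norm. In both, $\Omega=\{-1,1\}^n$, so the coordinate functions give $d^*_1\ge n$.

- Let $X=\ell_1^n$. Averaging (3) over signs gives $\delta m\le\sqrt{2m\ln(2n)}$ for any $m$ instances which are $\delta$-shattered. Hence $d_\delta\le2\ln(2n)/\delta^2$, and the gap is exponential.
- Let $X=\ell_2^n$, and let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. The unit vector $n^{-1}\sum_j\sigma_jh_j$ takes the value $\sigma_j$ on $h_j$. Hence $d_1=n$, and there is no gap.

Only one direction of the comparison can hold in general. Indeed, $n$ linearly independent instances have $d_\varepsilon=n$ for small $\varepsilon$, while their dual dimension is at most $\log_2n$ at every scale.

We write $|\cdot|$ for the Euclidean norm, $B$ for the Euclidean unit ball, $g$ for a standard Gaussian vector and $\sigma$ for a random sign vector. For a linear map $A$ from $\mathbb R^k$ into a normed space, put $\ell(A)=\mathbb E\|Ag\|$. We use the standard comparisons [13]

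$$\ell(AU)\le\|U\|\,\ell(A),\qquad\mathbb E\|A\sigma\|\le\sqrt{\pi/2}\;\ell(A),\tag{5}$$

where $U$ acts between Euclidean spaces.

**Definition 1.** *$X$ has* type $p\in[1,2]$ *with constant $\tau\ge1$ if $\mathbb E\|\sum\sigma_ix_i\|\le\tau(\sum\|x_i\|^p)^{1/p}$ for all finite sequences in $X$. It has* cotype $q\ge2$ *if the reverse inequality holds with exponent $q$ and some constant.*

**Definition 2.** *For a linear map $u:\mathbb R^N\to Y$, let $a_k(u)=\inf\{\|u|_{V^\perp}\|:\dim V<k\}$. The space $Y$ has* weak cotype 2 *if there is a $K$ such that $\sqrt k\,a_k(u)\le K\ell(u)$ for all $N$, $k$ and $u$.*

Using second moments in $\ell(u)$, as is customary, changes only the constant. The *volume ratio* of an $m$-dimensional normed space with unit ball $D$ is the minimum of $(\operatorname{vol}D/\operatorname{vol}\mathcal E)^{1/m}$ over centred ellipsoids $\mathcal E\subset D$.

We rely on the following published results.

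**(A)** *Restricted invertibility* ([5], in the form of [20]). If $P$ is an orthogonal projection of rank $s$ in $\mathbb R^k$, there is a set of at least $\lfloor s/4\rfloor$ coordinates such that $|Pa|^2\ge\frac{s}{4k}|a|^2$ for all $a$ supported on it.

**(B)** *Inverse Santaló inequality* [4]. A symmetric convex body $D\subset\mathbb R^m$ and its polar satisfy $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge c^m(\operatorname{vol}B)^2$.

**(C)** *Entropy bound* [16]. If $F$ consists of functions bounded by 1, $\nu$ is a probability measure and $0<t<1$, then every $t$-separated subset of $F$ in $L_2(\nu)$ has at most $(2/t)^{C\,\mathrm{fat}_{ct}(F)}$ elements.

**(D)** *Weak cotype* ([17], see also [19, Ch. 10]). A space has weak cotype 2 if and only if the volume ratios of its finite dimensional subspaces are bounded. Cotype 2 implies weak cotype 2.

**(E)** *Type and cotype indices.* If $Y$ is infinite dimensional and $q\le\infty$ is the infimum of its cotypes, then $Y$ contains a 2-isomorphic copy of $\ell_q^n$ for every $n$ [14]. If $T(X)>1$, this infimum for $Y=X^*$ equals $T(X)/(T(X)-1)$ [18].

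## 3 Selecting Instances

We need a substitute for the Hadamard matrix of the second example. The difficulty is that dual shattering gives only inequalities. The values $f_i(\omega)$ may overshoot their levels by arbitrary amounts, and since $\Omega$ need not be convex, we cannot correct this by averaging instances. We therefore combine the classical choice of a tuple of maximal volume with (A).

**Lemma 1.** *Let $Z\subset\mathbb R^N$ be bounded, $k\ge1$ and $r>0$. Assume that $\sup_{z\in Z}\operatorname{dist}(z,V)\ge r$ for every subspace $V$ with $\dim V<k$. Then there are $z_1,\dots,z_m\in Z$, with $k/16\le m\le k$, such that*

$$\Big|\sum_ja_jz_j\Big|\ge\frac r8|a|\qquad\text{for all }a\in\mathbb R^m.\tag{6}$$

*Consequently, there is a linear map $U:\mathbb R^m\to\mathbb R^N$ with $\|U\|\le8/r$ and $\langle z_j,Ub\rangle=b_j$ for all $b$ and $j$.*

Proof: Let $\Delta$ be the supremum of the $k$-dimensional volumes of parallelepipeds spanned by $k$ elements of $Z$. It is finite and positive. Choose $z_1,\dots,z_k$ spanning volume at least $\Delta/2$, and let $V_j$ be the span of all of them except $z_j$. Replacing $z_j$ by other elements of $Z$ shows that $\operatorname{dist}(z_j,V_j)\ge r/2$. If $k<8$, the single vector $z_1$ satisfies (6).

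Let $k\ge8$, and let $\Gamma$ be the Gram matrix of the $z_j$. Since $(\Gamma^{-1})_{jj}=\operatorname{dist}(z_j,V_j)^{-2}$, the trace of $\Gamma^{-1}$ is at most $4k/r^2$. So at least $k/2$ eigenvalues of $\Gamma$ are at least $r^2/8$. Let $P$ be the projection on the corresponding eigenvectors. By (A), on some set of at least $\lfloor k/8\rfloor\ge k/16$ coordinates,

$$\Big|\sum_ja_jz_j\Big|^2=\langle\Gamma a,a\rangle\ge\frac{r^2}8|Pa|^2\ge\frac{r^2}{64}|a|^2.$$

Finally, if $M$ is the matrix whose rows are the selected vectors, take $U=M^T(MM^T)^{-1}$. □

The next lemma produces a shattered set. Its last step, by the Sauer–Shelah lemma, is in the tradition of Elton [7].

**Lemma 2.** *Let $A:\mathbb R^k\to X$ be linear, let $r>0$, and assume that $\sup_{\omega\in\Omega}|(Aa)(\omega)|\ge r|a|$ for all $a$. Then $d_\delta\ge k/32$ whenever $\delta\le r/(22\,\ell(A))$.*

Proof: Put $Z=\{A^*\omega:\omega\in\Omega\}\subset\mathbb R^k$. Testing against a unit vector orthogonal to $V$ shows that $Z$ satisfies the assumption of Lemma 1. We obtain instances $\omega_1,\dots,\omega_m$, with $m\ge k/16$, and a map $U$ such that $f_\sigma=AU\sigma$ satisfies $f_\sigma(\omega_j)=\sigma_j$ for all $j$. By (5),

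$$\mathbb E\|f_\sigma\|\le\sqrt{\pi/2}\cdot\frac8r\,\ell(A)<\frac{11\,\ell(A)}r.$$

By Markov's inequality, $\delta f_\sigma\in\mathcal H$ for more than $2^{m-1}$ sign vectors. Since $\sum_{i<m/2}\binom mi\le2^{m-1}$, the Sauer–Shelah lemma gives at least $m/2$ coordinates on which these vectors realize all patterns. The corresponding instances are $\delta$-shattered. □

## 4 Spaces of Non-trivial Type

### 4.1 Estimating $d^*_\varepsilon$

We prove a bound for every pair of scales.

**Proposition 1.** *Let $f_1,\dots,f_n\in\mathcal H$ be $\varepsilon$-shattered by $\Omega$, and put $L=\mathbb E\|\sum_ig_if_i\|$. For every $\delta>0$,*

$$d_\delta\ge\frac1{32}\left\lfloor\min\left\{\frac n{500},\ \Big(\frac{\varepsilon n}{132\,\delta L}\Big)^2\right\}\right\rfloor.$$

Proof: Let $k$ be the integer part in the statement, and assume $k\ge1$. Define $Wb=\sum_ib_if_i$, and let $G$ be an $n\times k$ standard Gaussian matrix with rows $G_i$. We shall apply Lemma 2 to $A=WG$.

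For fixed $a$, the vector $Ga$ is distributed as $|a|$ times a standard Gaussian vector. Hence

$$\mathbb E_G\,\ell(WG)\le\sqrt k\,L.$$

Next we recall why $G$ embeds $\ell_2^k$ in $\ell_1^n$ (cf. [8]). Consider the non-negative random variable

$$\xi=\sup_{|a|\le1}\Big(n\sqrt{2/\pi}\,|a|-\|Ga\|_1\Big).$$

By symmetrization and the contraction principle [13],

$$\mathbb E\xi\le2\,\mathbb E\sup_{|a|\le1}\sum_i\sigma_i|\langle G_i,a\rangle|\le2\,\mathbb E\Big|\sum_i\sigma_iG_i\Big|\le2\sqrt{nk}.$$

By Markov's inequality, some $G$ satisfies both $\ell(WG)\le3\sqrt kL$ and $\xi\le6\sqrt{nk}$. As $k\le n/500$, the second inequality gives $\|Ga\|_1\ge n|a|/2$ for all $a$. By (4), the map $A=WG$ satisfies the assumption of Lemma 2 with $r=\varepsilon n/2$. The choice of $k$ gives

$$\frac r{22\,\ell(A)}\ge\frac{\varepsilon n}{132\sqrt k\,L}\ge\delta,$$

and so $d_\delta\ge k/32$. □

Proof of (1): Suppose that $n\ge1$ hypotheses are $\varepsilon$-shattered. Since $g_i$ and $\sigma_ig_i$ have the same distribution, the type inequality yields

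$$L\le\tau\,\mathbb E\Big(\sum_i|g_i|^p\Big)^{1/p}\le\tau n^{1/p}.$$

Put $x=n^{2/q}/(132\tau)^2$, and note that $x\le n/500$. Proposition 1 with $\delta=\varepsilon$ gives $d_\varepsilon\ge\lfloor x\rfloor/32$. Also $d_\varepsilon\ge1$, because $|f_1(\omega)|\ge\varepsilon$ for some $\omega$ and $\mathcal H$ is symmetric. Therefore $x\le32d_\varepsilon+1\le33d_\varepsilon$, which is (1). □

### 4.2 The exponent cannot be improved in any space

Let $X$ be infinite dimensional with $T(X)>1$, and now put $q=T(X)/(T(X)-1)$. Letting $p$ tend to $T(X)$ in (1) gives $\kappa(X)\le q/2$. For the converse we transfer to $X$ the usual computation for $\ell_p$ balls (cf. [15]).

By (E), there are $y_1,\dots,y_n\in X^*$ with $\|a\|_q\le\|\sum a_iy_i\|\le2\|a\|_q$. Let $E$ be their span. The coordinate functionals on $E$ have norm at most 1, and the restriction map $X\to E^*$ sends the open unit ball onto the open unit ball. So there are $f_i\in\mathcal H$ with $f_i(y_i)=1/2$ and $f_i(y_j)=0$ for $j\ne i$. Thus

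$$\Omega=\Big\{\sum_is_iy_i:s\in\{-1,1\}^n\Big\}$$

has $d^*_{1/2}\ge n$. If $\omega_1,\dots,\omega_m\in\Omega$ are $\delta$-shattered, then (3) and Khintchine's inequality give

$$\delta m\le\mathbb E\Big\|\sum_j\sigma_j\omega_j\Big\|\le2\Big(n\,\mathbb E\Big|\sum_j\sigma_j\Big|^q\Big)^{1/q}\le2\sqrt{qm}\;n^{1/q}.$$

Hence $d_\delta\le4q\,n^{2/q}/\delta^2$ for every $\delta$. Letting $n\to\infty$ shows that $\kappa(X)\ge q/2$, which completes the proof of Theorem 1. □

## 5 Spaces with a Linear Gap

### 5.1 Weak cotype 2 is sufficient

Without type, the Gaussian average $L$ may be of order $n$, so we use volume instead. For earlier volumetric approaches to shattering, see [15, 16, 22]. We use the bounds $2^m\le\operatorname{vol}(\sqrt mB)\le5^m$ in $\mathbb R^m$.

Assume (ii), and let $f_1,\dots,f_n\in\mathcal H$ be $\varepsilon$-shattered. Define $Q:X^*\to\mathbb R^n$ by $Qy=(f_i(y))_{i\le n}$.

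*Choosing the instances.* Let $V\subset\mathbb R^n$ have dimension less than $\lceil n/2\rceil$, and let $P$ be the projection on $V^\perp$. Since $\mathbb E|P\sigma|^2=\operatorname{rank}P\ge n/2$, some sign vector has $|P\sigma|\ge\sqrt{n/2}$. The unit vector $b=P\sigma/|P\sigma|$ is orthogonal to $V$, and $\|b\|_1\ge\langle b,\sigma\rangle\ge\sqrt{n/2}$.

By (4), Lemma 1 applies to $Q\Omega$ with $k=\lceil n/2\rceil$ and $r=\varepsilon\sqrt{n/2}$. It gives $\omega_1,\dots,\omega_m\in\Omega$ with $n/32\le m\le n$. Setting

$$\lambda=\frac{\varepsilon\sqrt n}{12},\qquad Ja=\frac1\lambda\sum_ja_j\omega_j,$$

we have $|QJa|\ge|a|$ for all $a\in\mathbb R^m$.

*The unit ball of their span is small.* Let $D=\{a:\|Ja\|\le1\}$. There is an ellipsoid $\mathcal E=SB\subset D$ with $\operatorname{vol}D\le v^m\operatorname{vol}\mathcal E$. Since $\|JS\|\le1$ and $\|f_i\|\le1$, every row of the matrix $QJS$ has length at most 1. In the Hilbert–Schmidt norm, therefore,

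$$\|S\|_{HS}^2\le\|QJS\|_{HS}^2\le n\le32m.$$

Comparing support functions shows that $\mathcal E+B\subset\sqrt2\,(SS^T+I)^{1/2}B$. By the arithmetic–geometric mean inequality, $\operatorname{vol}(\mathcal E+B)\le66^{m/2}\operatorname{vol}B$.

A maximal family of disjoint translates of $\mathcal E/2$ with centres in $D$ lies inside $\frac32D$. Hence $D$ is covered by at most $(3v)^m$ translates of $\mathcal E$, and

$$\operatorname{vol}(D+B)\le(25v)^m\operatorname{vol}B.\tag{7}$$

*The class is large on these instances.* The set $\Lambda=\{(f(\omega_j))_{j\le m}:f\in\mathcal H\}$ is convex and symmetric. Its support function is $\lambda\|Ja\|$, so its closure is $\lambda D^\circ$. Since $(D+B)^\circ\subset D^\circ\cap B$, it follows from (B) and (7) that

$$\operatorname{vol}(\Lambda\cap\lambda B)\ge(c\lambda/v)^m\operatorname{vol}B\ge(c\varepsilon/v)^m.$$

Tile $\mathbb R^m$ by translates of $[-\varepsilon,\varepsilon]^m$. As $\lambda\le\varepsilon\sqrt m$, the tiles which meet $\lambda B$ lie in $3\varepsilon\sqrt mB$, so there are at most $8^m$ of them. By the Brunn–Minkowski inequality, no translate of the cube meets $\Lambda$ in a larger volume than the centred cube does. Thus

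$$F=\varepsilon^{-1}\Lambda\cap[-1,1]^m$$

has volume at least $\theta^m$, where $\theta=c/v\le1$.

View $F$ as a class of functions on $\{1,\dots,m\}$ with the uniform measure. An $L_2$ ball of radius $t$ has volume at most $(5t)^m$. For $t=\theta/10$, a maximal $t$-separated subset of $F$ therefore has at least $2^m$ elements. By (C),

$$\frac n{32}\le m\le C\log(2/t)\,\mathrm{fat}_{ct}(F)\le C\log(2v)\,d_{c\varepsilon/v}.$$

This proves (i), with the stated estimate. □

### 5.2 Weak cotype 2 is necessary

Assume (i). Fix $u:\mathbb R^N\to X^*$ and $k$ with $\alpha=a_k(u)>0$. This time we use Lemma 1 to select hypotheses.

For $f\in\mathcal H$, let $z_f\in\mathbb R^N$ represent the functional $a\mapsto f(ua)$. If $\dim V<k$, then

$$\sup_{f\in\mathcal H}\operatorname{dist}(z_f,V)=\|u|_{V^\perp}\|\ge\alpha.$$

Lemma 1 gives $f_1,\dots,f_m\in\mathcal H$, with $m\ge k/16$, and a map $U$ of norm at most $8/\alpha$ such that $f_j(uUb)=b_j$. The sample space $\Omega=\{uUs:s\in\{-1,1\}^m\}$ has $d^*_1\ge m$.

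By (i), there are $h\ge m/K$ instances $ux_1,\dots,ux_h$ which are $(1/K)$-shattered, where $|x_j|\le8\sqrt m/\alpha$. Define $R:\mathbb R^h\to\mathbb R^N$ by $Rb=\sum_jb_jx_j$. Since $\|R\|_{HS}^2\le64hm/\alpha^2$, at most $h/2$ eigenvalues of $R^TR$ exceed $128m/\alpha^2$. So there is an orthogonal projection $P$ in $\mathbb R^h$, of rank at least $h/2$, with $\|RP\|\le12\sqrt m/\alpha$. Its diagonal entries lie in $[0,1]$, and hence

$$\mathbb E\|Pg\|_1=\sqrt{2/\pi}\sum_j\sqrt{P_{jj}}\ge\sqrt{2/\pi}\,\operatorname{tr}P\ge h/3.$$

Applying (3) to $b=Pg$, and then (5), we get

$$\frac m{3K^2}\le\frac h{3K}\le\ell(uRP)\le\frac{12\sqrt m}\alpha\,\ell(u).$$

Thus $\sqrt k\,a_k(u)\le4\sqrt m\,\alpha\le144K^2\ell(u)$. This proves (ii) and completes the proof of Theorem 2. □

### 5.3 An exponential gap just beyond cotype 2

We now prove Theorem 3. The norm will test a signed measure on the cube against functions of few coordinates. Several tests can be merged into one which uses more coordinates, and this gives (2). At any fixed scale only boundedly many coordinates are used, which keeps the primal dimension logarithmic.

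Choose positive integers $k_1<k_2<\cdots$ with $\varphi(k_j)\ge2^j$, and put $r_1=1$ and $r_{j+1}=k_jr_j$. For a signed measure $\mu$ on $\{-1,1\}^n$, let $\mu^S$ be its marginal on the set of coordinates $S$. Define

$$N_j(\mu)=\max_{|S|\le r_j}\|\mu^S\|_1,\qquad\|\mu\|=\sum_{j\ge1}2^{-j}N_j(\mu).$$

The seminorms $N_j$ increase with $j$ and are eventually equal to $\|\mu\|_1$. Call the resulting normed space $Y_n$, and let $X$ be the $\ell_2$-sum of the spaces $Y_n^*$. Then $X$ is reflexive, and $X^*$ is the $\ell_2$-sum of the $Y_n$.

*The cotype inequality.* Let $\mu_1,\dots,\mu_k\in Y_n$, and let $j$ satisfy $k_j\ge k$. Choose $S_i$ attaining $N_j(\mu_i)$ and put $S=\bigcup_iS_i$, so that $|S|\le r_{j+1}$. By the inequalities of Khintchine and Minkowski,

$$\mathbb E\,N_{j+1}\Big(\sum_i\sigma_i\mu_i\Big)\ge\mathbb E\Big\|\sum_i\sigma_i\mu_i^S\Big\|_1\ge\frac1{\sqrt2}\Big(\sum_i\|\mu_i^S\|_1^2\Big)^{1/2}\ge\frac1{\sqrt2}\Big(\sum_iN_j(\mu_i)^2\Big)^{1/2}.$$

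Let $j_0$ be the least index with $k_{j_0}\ge k$. Then $2^{j_0}\le2\varphi(k)$, and

$$\begin{aligned}\Big(\sum_i\|\mu_i\|^2\Big)^{1/2}&\le\sum_{j\ge1}2^{-j}\Big(\sum_iN_{j+j_0-1}(\mu_i)^2\Big)^{1/2}\\&\le\sqrt2\sum_{j\ge1}2^{-j}\,\mathbb E\,N_{j+j_0}\Big(\sum_i\sigma_i\mu_i\Big)\le\sqrt2\;2^{j_0}\,\mathbb E\Big\|\sum_i\sigma_i\mu_i\Big\|.\end{aligned}$$

This gives (2) in each $Y_n$. Squaring and summing over $n$ gives it in $X^*$.

*The two dimensions.* Let $\Omega_n$ consist of the point masses in $Y_n$, each of which has norm 1. The functionals $f_i(\mu)=\sum_xx_i\,\mu(x)$ belong to $\mathcal H$, since $|f_i(\mu)|\le N_1(\mu)\le\|\mu\|$. They are 1-shattered by $\Omega_n$.

Suppose that the point masses at $x^1,\dots,x^m$ are $\delta$-shattered, and let $\mu$ be their sum with random signs. Fix $j$ with $2^{-j}\le\delta/2$, and put $r=r_j$. By (3),

$$\delta m\le\|\mu\|\le N_j(\mu)+\delta m/2.$$

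Now $N_j(\mu)$ is the maximum of $\sum_l\sigma_l\psi(x^l)$ over the $\{-1,1\}$-valued functions $\psi$ which depend on at most $r$ coordinates. There are at most $n^r2^{2^r}$ such functions, so $\mathbb EN_j(\mu)\le\sqrt{2m(r\ln n+2^r)}$. It follows that

$$m\le8\,(r\ln n+2^r)/\delta^2,$$

where $r$ depends only on $\varphi$ and $\delta$.

Finally, take $\varphi(k)=1+\ln k$. Then (2) excludes uniform copies of $\ell_q^k$ in $X^*$ for each $2<q\le\infty$. By (E), $X^*$ has every cotype greater than 2. □

## 6 Applying the Bounds to Persistent Noise

The cleaning scheme of [9] needs many instances close to the given one in the dual metric. We can now bound the number of instances which lack such neighbours in terms of the primal dimension.

Let $\Omega\subset B(X^*)$, let $\nu$ be a prior on $\mathcal H$ for which the evaluations are measurable, and put

$$\rho(\omega,\omega')=\big(\mathbb E_{f\sim\nu}|f(\omega)-f(\omega')|^2\big)^{1/2}.$$

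Call $\omega$ *$(k,t)$-isolated* if fewer than $k$ instances, itself included, lie within distance $t$ of it.

Suppose that the oracle adds persistent noise of mean zero and variance at most $s^2$, independently for distinct instances and independently of the target. If $\omega$ is not isolated, the average of the answers at $k$ neighbours estimates $f(\omega)$ with mean square error at most $t^2+s^2/k$.

**Corollary 1.** *Let $X$ be as in Theorem 1, and let $0<t<1$. For every prior, the number of $(k,t)$-isolated instances is at most*

$$k\,(2/t)^{(C\tau^2d_{ct})^{q/2}}.$$

*If $X^*$ has weak cotype 2, the same bound holds with the exponent $C\log(2v)\,d_{ct/v}$.*

Proof: By (C), applied to the dual class, a maximal $t$-separated set of isolated instances has at most $(2/t)^{Cd^*_{ct}}$ elements. The balls of radius $t$ around them cover all isolated instances, and each ball contains fewer than $k$ instances. Now apply Theorem 1 or Theorem 2. □

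In the space of Theorem 3 the number can be doubly exponential in the primal dimension. Choose greedily at least $e^{n/8}$ points of the cube at mutual Hamming distances greater than $n/4$, and let $\nu$ be uniform on the coordinate functions. All distances in this sample space exceed 1, so every instance is $(2,t)$-isolated, while $d_\delta\le C_{\varphi,\delta}\log n$.

## 7 Concluding Remarks and Further Research

For unit balls in the spaces considered in [9], the polynomial gap observed there in examples holds on every sample space, and its exponent is determined by the type. It is essential that $\mathcal H$ be the whole ball, since any finite class is, after rescaling, a subset of a Hilbert ball. Our results concern dimensions, and do not provide a computationally efficient dual learner.

Two questions remain. First, we have not characterized the spaces of trivial type with $\kappa(X)<\infty$. Weak cotype 2 of $X^*$ is sufficient, while Theorem 3 shows that the cotype index of $X^*$ does not decide the matter. Second, we made no attempt to optimize constants. It would be interesting to find the least $C$ for which $d^*_\varepsilon\le Cd_\varepsilon$ holds for all kernel classes.

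## A Some Examples

### A.1 Kernel Classes and Sobolev Balls

A Hilbert space has type 2 with $\tau=1$. Hence $d^*_\varepsilon\le Cd_\varepsilon$ for every bounded kernel on every domain.

The Sobolev space $W^{k,p}$, $1<p<\infty$, has $T(X)=\min(p,2)$, and this type is attained. The gap is therefore linear for $p\ge2$, and has exponent $p/(2p-2)$ for $p<2$. Optimality here refers to general linear measurements, not only to point evaluations.

Hanneke, Kontorovich and Sadigurschi [11] construct uniformly $\varepsilon$-approximate compression schemes whose size is $d_{c\varepsilon}\,d^*_{c\varepsilon}$, up to logarithmic factors. For the classes above, with values bounded by 1, this size is thus polynomial in the primal dimension and $\log(1/\varepsilon)$. For kernel classes it is quadratic in the primal dimension, up to logarithmic factors.

### A.2 Supremum and Operator Norms

The space of continuous functions on an infinite compact set has trivial type. Its dual is an $L_1$ space and has cotype 2, so Theorem 2 gives $d^*_\varepsilon\le Cd_{c\varepsilon}$ on every family of probability measures. The same bound holds for the disc algebra, viewed as a real space, whose dual has cotype 2 by [3].

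It also holds for Hermitian matrices with the operator norm, with constants independent of their size, since the trace class has cotype 2 [21]. Take $\Omega$ to be any family of quantum states. Then the dimension of learning a state in $\Omega$ from observables is at most a constant times the dimension, at a proportional scale, of learning an observable from the states in $\Omega$.

### A.3 Two Unit Balls

Suppose that the instances also form the unit ball of a Banach space, paired with $X$ by a bounded bilinear form. If both spaces have non-trivial type, Theorem 1 applies in both directions, and the two dimensions are polynomially equivalent at each scale. If both have type 2, the dimensions agree up to a constant factor which does not depend on the form.
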